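# ARCS: Anytime FAR Control with Optimal Power against Adaptive Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that guards a large language model (LLM) should limit its false acceptance rate (FAR), the expected share of malicious inputs among those it admits. With only benign calibration data, the existing online guarantee is that of OSCS (Hu et al., 2026a). It requires an i.i.d. stream with smooth score densities, and it exceeds the target $\alpha$ by four estimation terms and one overlap term. We propose *ARCS*, which removes all four estimation terms at every sample size. The overlap term becomes explicit, and we prove that it is unavoidable. When the overlap is zero, the expected *maximum over time* of the false acceptance proportion is at most $\alpha$, even against a white-box adaptive attacker. No density, smoothness or moment condition is used. With $n$ calibration points and $T$ inputs, ARCS is within $O(\sqrt{d/n}+\sqrt{d/T})$ of the benign throughput of every admissible rule made of $d$ score intervals. We prove matching lower bounds, which hold already for offline procedures on i.i.d. data.

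## 1. Introduction

LLMs now serve users in settings where one successful backdoor trigger or jailbreak prompt can be costly. A common safeguard gives each input a detection score and admits those that look benign. The operator then needs to know what fraction of the admitted traffic is malicious, although no labeled attacks are available and every decision is immediate.

Hu et al. (2026a) formalized this task and proposed OSCS, which plugs kernel density estimates into a posterior benign probability. For $n$ benign calibration points and an i.i.d. stream of length $T$, their Theorem 5.10 states that

$$
\mathrm{FAR}\le \alpha+C_1n^{-\frac{\beta_1}{2\beta_1+1}}\sqrt{\log n}+C_2T^{-\frac{\tau\beta_2}{2\beta_2+1}}\sqrt{\log(TB)}+C_3B^{-\beta_2}+C_4R^{-K}+C_5\epsilon_\lambda. \tag{1}
$$

Here $\beta_1,\beta_2\le1$ are Hölder exponents, $\tau<1$ is a decay parameter, $B$ is a grid size, $R$ is a truncation radius and $K$ is a moment order. The overlap $\epsilon_\lambda$ bounds the probability that a malicious score falls in the most benign-looking $1-\lambda$ fraction of the benign distribution.

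This guarantee leaves two obstacles. First, **the excess is unknown and decays slowly**: its constants depend on the unknown densities, and its rates are slower than $n^{-1/3}$ and $T^{-1/3}$. Second, **the attacker is passive**: it may not react to the defense. Even for a slowly drifting attack rate, the available bound has an excess that does not vanish (Hu et al., 2026a, Theorem D.3).

We address both with **ARCS** (**A**nchored **R**ank-based **C**redit **S**election). An arrival in a small, very benign-looking anchor region earns credit in proportion to the benign mass of the current acceptance region, and every acceptance spends credit. A fixed reserve protects this account against any attack schedule. An online learner decides where the surplus is spent.

Our contributions are as follows.

- **FAR control without estimation terms.** In the model of (1), with benign proportion $\pi$, ARCS satisfies
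$$\mathrm{FAR}\le\alpha+\frac{3(1-\pi)}{\pi(1-\lambda)}\,\epsilon_\lambda$$
for all $n$ and $T$. Of the five assumptions behind (1), only separation is kept.
- **Adaptive attackers.** The bound extends, with a larger coefficient on $\epsilon_\lambda$, to attackers who see the calibration data and the whole history. For $\epsilon_\lambda=0$ it holds for the supremum over time.
- **Power and optimality.** We prove a finite-sample power guarantee against the same attackers. Lower bounds show that its rate is optimal and that the i.i.d. overlap term is optimal up to an absolute constant.

## 2. Related Work

**FAR Control for LLMs** The closest works are OSCS and its offline predecessor SAFER, whose guarantee is asymptotic (Hu et al., 2026a;b). We take the problem and the separation assumption from them. Balachandran (2026) treats adaptive contamination of a detector and controls false alarms on benign inputs. Our attacker follows the injection model of Goel et al. (2023), in which later work studies mistakes and abstentions with label feedback (Edelman & Goel, 2026).

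**Controllable Sample Selection** Conformal outlier detection limits the benign share of the *flagged* inputs (Bates et al., 2023). Conformal selection limits the bad share of the selected inputs, but calibrates on labeled bad examples (Jin & Candès, 2023). Online rules based on local false discovery rates either take those rates as known (Ao et al., 2024) or give asymptotic control (Gang et al., 2023; Gu et al., 2026). The wealth account goes back to Foster & Stine (2008), time-uniform martingale bounds on error proportions to Katsevich & Ramdas (2020), and the expected-supremum criterion to Xu & Ramdas (2022). These three need p-values that are valid for the class whose selection counts as an error. Here that class is unobserved and adversarial.

**Anchors and Online Learning** Estimating a mixture weight from a nearly pure region is classical (Storey, 2002; Scott, 2015; Garg et al., 2021), as is the non-identifiability behind the overlap term (Blanchard et al., 2010). Our size-dependent discounts follow multiscale testing (Dümbgen & Spokoiny, 2001). The learner combines tree pruning (Helmbold & Schapire, 1997) with the chaining and "good expert" ideas of Han et al. (2020). Prices are set by the drift-plus-penalty method (Neely, 2010), and our treatment of bursts is related to the window benchmarks of Liakopoulos et al. (2019). What is new is the label-free, finite-sample FAR guarantee against adaptive attackers, together with its optimal cost in power.

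## 3. Preliminaries

This section fixes the notation, the attacker's abilities and the performance criteria.

### 3.1. Notation

Scores are oriented so that small values look benign. We assume that the benign distribution function $F_c$ is continuous, which independent random tie-breaking always achieves. For a score $W$ put $U=F_c(W)$, which is uniform on $[0,1]$ for benign inputs. We write $|A|$ for Lebesgue measure and $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$.

Let $U_{(1)}<\dots<U_{(n)}$ come from $n$ i.i.d. benign calibration scores, and let $N=n+1$. They cut $[0,1]$ into cells $I_1=[0,U_{(1)}]$ and $I_r=(U_{(r-1)},U_{(r)}]$ for $2\le r\le N$, where $U_{(N)}=1$. The *rank* $r_t$ of the $t$-th input is the index of the cell containing $U_t$. It is computed from the raw scores, without knowledge of $F_c$.

### 3.2. Attacker Framework

Let $\delta_t=1$ if input $t$ is malicious and $\delta_t=0$ otherwise. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_0$ contains the calibration data and $\mathcal F_t$ contains everything up to round $t$. The defender uses fresh random coins in each round, independent of $(\delta_t,U_t)$ given $\mathcal F_{t-1}$. We require only that benign inputs are fresh draws:

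$$
\Pr(\delta_t=0,\ U_t\in A\mid\mathcal F_{t-1})=\pi_t|A|,\qquad \pi_t:=\Pr(\delta_t=0\mid\mathcal F_{t-1}). \tag{2}
$$

The attacker may therefore choose when to inject, and which score to inject, using $F_c$, the calibration data, and all past scores, coins and decisions.

A stream is *independent* if the pairs $(\delta_t,U_t)$ are independent of one another, of the calibration data and of the coins. In that case we use the natural filtration. It is *i.i.d.* if the pairs also share one law, as in (1).

### 3.3. Defender's Capacity and Objective

The defender sees scores but never labels. It sets $\hat\delta_t=1$ to reject and $\hat\delta_t=0$ to accept. Define

$$
R_t=\sum_{s\le t}(1-\hat\delta_s),\qquad B_t=\sum_{s\le t}(1-\delta_s)(1-\hat\delta_s),\qquad \mathrm{FAP}_t=\frac{R_t-B_t}{R_t\vee1}.
$$

As in Hu et al. (2026a), $\mathrm{FAR}_T=\mathbb E\,\mathrm{FAP}_T$ and $\mathrm{Power}_T=\mathbb E[B_T/(1\vee\sum_{t\le T}(1-\delta_t))]$.

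We compare the defender with the rule that accepts exactly when $U_t$ lies in a fixed set $A$:

$$
\mathrm{Reg}_T(A)=\frac1T\,\mathbb E\Big[\sum_{t\le T}(1-\delta_t)\mathbf 1\{U_t\in A\}-B_T\Big].
$$

Put $v_t(A)=\mathbb E[(\delta_t-\alpha)\mathbf 1\{U_t\in A\}\mid\mathcal F_{t-1}]$. We call $A$ *admissible* if $v_t(A)\le0$ for all $t$, so that an input in $A$ is malicious with conditional probability at most $\alpha$. To cover sets that violate this slightly or temporarily, define for $\eta\ge0$ the burst size

$$
D_\eta(A)=\max_{0\le s\le s'\le T}\ \sum_{t=s+1}^{s'}\big(v_t(A)-\eta\big).
$$

Admissible sets have $D_0(A)=0$.

## 4. Methodology

We first estimate the number of accepted benign inputs. We then connect this estimate to FAR and describe how the acceptance region is learned.

The inputs are $\alpha,\lambda\in(0,1)$, a horizon $T$, an integer $J\ge0$ and a reserve $b\ge1$. Set

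$$
k=1+\Big\lfloor\frac{(1-\lambda)n}2\Big\rfloor,\quad \gamma=\frac kN,\quad \kappa=e^{-(k-1)/4},\quad \Delta=\sqrt{\frac{2^J}k}+\frac1{2\gamma b}+\kappa. \tag{3}
$$

Note that $\gamma\ge(1-\lambda)/4$. The default reserve is $b=\sqrt{T/\gamma}$. If $k<6$ or $\Delta\ge\alpha$, ARCS rejects every input. Otherwise it works at level $\alpha_0=\alpha-\Delta$, and we write $\theta=1-\alpha_0$.

### 4.1. Estimating the Benign Count

The *anchor* is $S=[0,U_{(k)}]$, and $a_t=\mathbf 1\{r_t\le k\}$ records a hit. Anchor hits are always accepted.

The other ranks are arranged in a binary tree with root $\{k+1,\dots,N\}$ at depth $0$. Each node is split into two consecutive halves whose sizes differ by at most one. Splitting stops at singletons and at depth $H=\lfloor\log_2T\rfloor$. A node $v$ at depth $j$ has $n_v\le2N/2^j$ ranks. Its discounted size is

$$
m_v=\big(n_v-\omega_j\sqrt{n_v}\big)_+,\qquad \omega_j^2=3(j-J)_++5+\log(N/k).
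$$

A *pattern* $\mathcal P$ is a set of disjoint nodes. Its acceptance region and its credit are

$$
A(\mathcal P)=S\cup\bigcup_{v\in\mathcal P}\bigcup_{r\in v}I_r,\qquad c(\mathcal P)=1+\frac{m(\mathcal P)}k\in[1,1/\gamma],\qquad m(\mathcal P)=\sum_{v\in\mathcal P}m_v .
$$

The credit is a conservative estimate of $|A(\mathcal P)|/|S|$, the number of accepted benign inputs per benign anchor hit.

In round $t$ the defender picks $\mathcal P_t$ before seeing the input, and accepts if $U_t\in A(\mathcal P_t)$. With $c_t=c(\mathcal P_t)$, the estimate of $B_t$ is $C_t=\sum_{s\le t}c_sa_s$.

### 4.2. Link to FAR Control

Define the wealth and the malicious share of the credit by

$$
Z_t=C_t-\theta R_t,\qquad \rho_t=\frac{\sum_{s\le t}\delta_sc_sa_s}{C_t\vee1}.
$$

**Proposition 4.1** (The reserve controls FAP). *Consider any rule that uses $\mathcal P_t=\emptyset$ whenever $Z_{t-1}\le b+1$. Against any attacker, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le\Delta-\kappa$ such that*

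$$
\mathrm{FAP}_t\le\alpha_0+\rho_t+\zeta\qquad\text{for all }t\ge1 .
$$

See Appendix A.3 for the proof. Safety thus holds for any learner, including one that the attacker has misled.

### 4.3. Practical Implementation

**Pricing the wealth** Let $\bar\mu=1/(\alpha_0\gamma)$. The gate $h_t=h(Z_{t-1})$ and the price $\mu_t=\mu(Z_{t-1})$ are given by

$$
h(z)=\mathrm{clip}\Big(\frac{z-1}b-1\Big),\qquad \mu(z)=\bar\mu\,\mathrm{clip}\Big(3-\frac{z-1}b\Big).
$$

**Learning the pattern** Each node keeps weights, initially $1$, on the options *reject*, *accept* and, unless it is a leaf, *split*. A pattern is sampled from the root by drawing options in proportion to their weights. *Accept* adds the node to the pattern, *reject* discards it, and *split* recurses into both children.

After observing $r_t$, put

$$
y_t=\frac{h_t(1+\mu_t)a_t}{1+\bar\mu},\qquad y_t'=\frac{h_t\gamma\theta\mu_t}{1+\bar\mu}.
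$$

The losses are computed from the leaves upward:

$$
\begin{aligned}
\ell_{t,v}(\text{reject})&=y_tn_v/N,\\
\ell_{t,v}(\text{accept})&=y_t(n_v-m_v)/N+y_t'\mathbf 1\{r_t\in v\},\\
\ell_{t,v}(\text{split})&=L_{t,v'}+L_{t,v''}.
\end{aligned}\tag{4}
$$

Here $v',v''$ are the children of $v$, and $L_{t,v}$ is the average of $\ell_{t,v}$ under the current weights of $v$.

---

**Algorithm 1** ARCS

1. **Calibration.** Sort the calibration scores, compute (3), build the tree and set $Z_0=0$.
2. **Online decisions.** For $t=1,2,\dots$:
   1. With probability $h_t$, sample $\mathcal P_t$ from the tree. Otherwise set $\mathcal P_t=\emptyset$.
   2. Observe $r_t$. Accept if $r_t\le k$ or $r_t$ belongs to a node of $\mathcal P_t$.
   3. Set $Z_t=Z_{t-1}+c_ta_t-\theta(1-\hat\delta_t)$.
   4. At each node $v$ of depth $j$, multiply the weight of each option $o$ by $1-\nu_j\ell_{t,v}(o)$, where $\nu_j=\frac12\sqrt{2^j/T}$.

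---

A round costs $O(n\wedge T)$ operations after the rank lookup.

## 5. Theoretical Analysis

We state one assumption, then the FAR guarantee, the power guarantee and the lower bounds.

**Assumption 5.1** (Separation). For all $t$, $\Pr(\delta_t=1,\ U_t<1-\lambda\mid\mathcal F_{t-1})\le\epsilon_\lambda(1-\pi_t)$.

*Remark* 5.2. For i.i.d. streams this is Assumption 5.6 of Hu et al. (2026a). ARCS is not given $\epsilon_\lambda$. When $\epsilon_\lambda=0$, the attacker may use any score with $U\ge1-\lambda$.

**Theorem 5.3** (FAR control). *Under Assumption 5.1, the following hold for all $n,T,J,b$.*

*(a) If $\epsilon_\lambda=0$, then against every attacker*

$$
\mathbb E\Big[\sup_{t\ge1}\mathrm{FAP}_t\Big]\le\alpha\qquad\text{and}\qquad \mathbb E\Big[\sup_{t\ge1}(\mathrm{FAP}_t-\alpha)_+\Big]\le\Delta .
$$

*(b) If the stream is independent and $\pi_t\ge\pi>0$ for all $t$, then*

$$
\mathrm{FAR}_T\le\alpha+\frac{3(1-\pi)}{\pi(1-\lambda)}\,\epsilon_\lambda .
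$$

*(c) Against every attacker with $\pi_t\ge\pi>0$ for all $t$, the bound in (b) holds with $3/\gamma$ in place of $3$.*

*Remark* 5.4. Part (b) deletes the first four excess terms of (1). It also covers the drifting model of Hu et al. (2026a, Appendix D), with no limit on the speed of the drift. Part (a) gives $\mathrm{FAR}\le\alpha$ even at a time that the attacker selects in hindsight.

Rejecting everything also controls FAR, so Theorem 5.3 must be read together with the next result.

**Theorem 5.5** (Power). *Under Assumption 5.1, for every attacker, every union $A$ of at most $d\ge1$ intervals and every $\eta\ge0$,*

$$
\mathrm{Reg}_T(A)\le C\left(\sqrt{\frac{2^J+d\log(e+d/2^J)}n}+\sqrt{\frac dT}+\frac bT+\frac{1+\mathbb ED_\eta(A)}b+\eta+\epsilon_\lambda\right),
$$

*where $C$ depends only on $\alpha$ and $\lambda$. For i.i.d. streams the term $\epsilon_\lambda$ can be dropped.*

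*Remark* 5.6. Let $\epsilon_\lambda=0$, and take the default $b$ and $d\le2^J<2d$. Then both $\Delta$ and the regret against every admissible $A$ are $O(\sqrt{d/n}+\sqrt{d/T})$. The choice $J=0$ handles all $d$ at once, at the cost of a factor $\sqrt{\log(ed)}$ in the first term of the regret.

**Corollary 5.7** (Oracle power). *Consider an i.i.d. stream with $\pi>0$ and use the default $b$. Let $\Pi^*=\sup\{|A|:A\text{ Borel and admissible}\}$.*

*(a) With $J=0$, $\liminf_{n,T\to\infty}\mathrm{Power}_T\ge\Pi^*$.*

*(b) Suppose that the benign and mixture score densities are positive and $\beta$-Hölder, and that $\mathbb E|W|^K<\infty$. Take $2^J\asymp(n\wedge T)^{1/(2\beta+1)}$. Then for every $R>0$,*

$$
\mathrm{Power}_T\ge\Pi^*-C_R\,(n\wedge T)^{-\beta/(2\beta+1)}-C'R^{-K},
$$

*where the constants do not depend on $n$ or $T$, and $C'$ does not depend on $R$.*

Smoothness therefore affects only how quickly full power is reached.

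For the lower bounds, let $\mathcal M_d$ be the set of pairs consisting of an i.i.d. model with $\epsilon_\lambda=0$ and an admissible union $A$ of at most $d$ intervals.

**Theorem 5.8** (Lower bounds). *Let $\alpha\le1/8$, $\lambda\ge1/2$ and $s=n\wedge T$. Every procedure, even a randomized one that sees all $T$ scores before deciding, satisfies the following.*

*(a)* $\displaystyle\sup_{\mathcal M_1}\max\{\mathrm{FAR}_T-\alpha,\ \mathrm{Reg}_T(A)\}\ge\frac{\alpha^2}{20000\sqrt s}$.

*(b) For $2\le d\le s$,* $\displaystyle\sup_{\mathcal M_d}\max\{\mathbb E(\mathrm{FAP}_T-\alpha)_+,\ \mathrm{Reg}_T(A)\}\ge\frac1{250}\sqrt{\frac ds}$.

*(c) Let $r=\sup_{\mathcal M_1}\mathrm{Reg}_T(A)$. For each $x\in(0,1]$ there is an i.i.d. model with $\frac{(1-\pi)\epsilon_\lambda}{\pi(1-\lambda)}=x$ on which $\mathrm{FAR}_T\ge\alpha+x/3-2r$.*

*Remark* 5.9. By (a), for fixed $d$ no procedure with $\mathrm{FAR}\le\alpha$ has a better regret rate than ARCS. By (b) and Remark 5.6, the minimax value of the larger of overshoot and regret is $\Theta(\sqrt{d/(n\wedge T)})$ for fixed $\alpha$ and $\lambda$. This rate is the same for offline decisions on i.i.d. data and for anytime control against adaptive attackers. By (c), a procedure with vanishing regret cannot improve the overlap term of Theorem 5.3(b) by more than an absolute factor.

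## 6. Conclusion

We introduced ARCS, which controls FAR from benign calibration data with no estimation error in the bound, withstands adaptive attackers, and loses power at the optimal rate. The guarantees concern this new procedure and do not apply to OSCS itself. We have run no experiments, and we do not claim optimal dependence on $\alpha$, $\lambda$ or the burst size in Theorem 5.5. The margin (3) requires $k>\alpha^{-2}$, so a narrow anchor calls for a large calibration set.

## Impact Statement

These results concern the share of malicious inputs in admitted traffic and do not certify any single input. They rely on a stable benign distribution and on a score whose most benign range is hard to imitate. Both conditions should be monitored in deployment.

## References

- Ao, R., Chen, H., Simchi-Levi, D., and Zhu, F. Bayesian online multiple testing: A resource allocation approach. arXiv:2402.11425, 2024.
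- Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 2012.
- Balachandran, V. B. Self-poisoning in adaptive out-of-distribution detection. arXiv:2607.21673, 2026.
- Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.
- Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.
- Dümbgen, L. and Spokoiny, V. Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 2001.
- Edelman, E. and Goel, S. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
- Foster, D. and Stine, R. α-investing: A procedure for sequential control of expected false discoveries. *JRSS B*, 2008.
- Gang, B., Sun, W., and Wang, W. Structure-adaptive sequential testing for online false discovery rate control. *JASA*, 2023.
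- Garg, S., Wu, Y., Smola, A., Balakrishnan, S., and Lipton, Z. Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*, 2021.
- Goel, S., Hanneke, S., Moran, S., and Shetty, A. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- Gu, R., Zhao, Z., Sun, W., and Xia, X. Online individualized treatment selection under partial feedback: False discovery control and minimax optimality. arXiv:2610.16464, 2026.
- Han, Y., Zhou, Z., Flores, A., Ordentlich, E., and Weissman, T. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
- Helmbold, D. and Schapire, R. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.
- Hu, Z., Zhang, Z., Wang, Y., and Tao, D. OSCS: Online selection with provable FAR control for LLM safety. *ICML*, 2026a.
- Hu, Z., Zhang, Z., Wang, Y., and Tao, D. SAFER: A controllable safeguard for LLMs against backdoor attacks. *Findings of ACL*, 2026b.
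- Jin, Y. and Candès, E. Selection by prediction with conformal p-values. *JMLR*, 2023.
- Katsevich, E. and Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 2020.
- Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., and Mertikopoulos, P. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- Neely, M. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- Scott, C. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.
- Storey, J. A direct approach to false discovery rates. *JRSS B*, 2002.
- Xu, Z. and Ramdas, A. Dynamic algorithms for online multiple testing. *MSML*, 2022.

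## A. Proofs

Section A.1 lists standard tools. Sections A.2 and A.3 prove FAR control, Sections A.4 and A.5 prove the power bounds, and Section A.6 proves the lower bounds. We write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_0]$, and $C_t^{\mathrm{ben}}=\sum_{s\le t}(1-\delta_s)c_sa_s=(1-\rho_t)C_t$.

### A.1. Useful Lemmas

**Lemma A.1** (Ville's inequality). *A nonnegative supermartingale with $Y_0=1$ satisfies $\Pr(\exists t:Y_t\ge x)\le1/x$ for all $x>0$.*

**Lemma A.2** (Massart, 1990). *The empirical distribution function of $n$ i.i.d. variables satisfies $\Pr(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$. In particular, $\mathbb E\|\hat F-F\|_\infty\le2/\sqrt n$.*

**Lemma A.3** (Arora et al., 2012, Theorem 2.1). *Let $M$ options start with equal weights, and multiply the weight of option $o$ by $1-\nu\ell_t(o)$ after round $t$, where $0<\nu\le1/2$. For every sequence of losses in $[0,1]$, the weighted average losses $L_t$ satisfy*
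$$\sum_tL_t\le(1+\nu)\min_o\sum_t\ell_t(o)+\frac{\log M}{\nu}.$$

### A.2. Lemmas for the Main Theorem

**Lemma A.4** (Calibration error). *Let $k\ge6$ and $\displaystyle\phi=\min_{\mathcal P}\frac{|A(\mathcal P)|}{c(\mathcal P)|S|}$. Then $0<\phi\le1$ and $\mathbb E(1-\phi)\le\sqrt{2^J/k}$.*

*Proof.* The empty pattern gives $\phi\le1$. The cell lengths are distributed as $N$ independent standard exponentials divided by their sum. Let $\Gamma_0$ and $\Gamma_v$ be the sums of these exponentials over the anchor and over node $v$. Put $X=\sum_v(m_v-\Gamma_v)_+$, summed over all nodes, so that $X$ is independent of $\Gamma_0$. For a pattern with credit $c\ge1$,

$$
\frac{|A(\mathcal P)|}{|S|}=1+\frac{\sum_{v\in\mathcal P}\Gamma_v}{\Gamma_0}\ge1+\frac{(c-1)k-X}{\Gamma_0}\ge c\min\Big\{1,\frac k{\Gamma_0}\Big\}-\frac X{\Gamma_0}.
$$

Hence $1-\phi\le(1-k/\Gamma_0)_++X/\Gamma_0$. The first term has mean at most $\mathbb E(\Gamma_0-k)_+/k\le1/(2\sqrt k)$.

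For $u\ge0$ we have $\mathbb Ee^{-u\Gamma_v}=(1+u)^{-n_v}\le e^{-n_vu+n_vu^2/2}$. Chernoff's bound gives $\Pr(\Gamma_v\le n_v-y\sqrt{n_v})\le e^{-y^2/2}$ for $y\ge0$. For a node at depth $j$, integration yields

$$
\mathbb E(m_v-\Gamma_v)_+\le\sqrt{n_v}\int_{\omega_j}^\infty e^{-y^2/2}dy\le1.254\sqrt{n_v}\,e^{-\omega_j^2/2}.
$$

By Cauchy–Schwarz, the sum of $\sqrt{n_v}$ over depth $j$ is at most $\sqrt{2^jN}$. Therefore

$$
\mathbb EX\le1.254\,e^{-5/2}\sqrt k\sum_{j\ge0}2^{j/2}e^{-\frac32(j-J)_+}\le0.4\sqrt{2^Jk},
$$

because the last sum is at most $3.88\cdot2^{J/2}$. Since $\mathbb E\Gamma_0^{-1}=1/(k-1)\le1.2/k$, we get $\mathbb E[X/\Gamma_0]\le0.48\sqrt{2^J/k}$. Adding the two bounds proves the lemma. $\square$

**Lemma A.5** (Stream error). *Let $\xi$ be the smallest $z\in[0,1]$ such that $B_t\ge(1-z)\phi\,C_t^{\mathrm{ben}}-b$ for all $t$. For every attacker and every rule for choosing patterns, $\mathbb E\xi\le1/(2\gamma b)$.*

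*Proof.* Fix $z\in(0,1)$, put $x=2\gamma z$, and define

$$
Y_t=\exp\big\{x\big((1-z)\phi\,C_t^{\mathrm{ben}}-B_t\big)\big\}.
$$

This process is adapted, because $\phi$ is $\mathcal F_0$-measurable. It does not move in malicious rounds.

Condition on $\mathcal F_{t-1}$, on $\mathcal P_t$ and on $\delta_t=0$. Then $U_t$ is uniform by (2). Write $A_t=A(\mathcal P_t)\supseteq S$ and $u=x\phi c_t$, so that $u\le2z$. The conditional mean of $Y_t/Y_{t-1}-1$ is

$$
|S|\big(e^{(1-z)u-x}-1\big)+\big(|A_t|-|S|\big)\big(e^{-x}-1\big)=e^{-x}\Big[|S|\big(e^{(1-z)u}-1\big)-|A_t|\big(e^x-1\big)\Big].
$$

Since $(1-z)u\le u-u^2/2\le\log(1+u)$, the definition of $\phi$ gives

$$
|S|\big(e^{(1-z)u}-1\big)\le x\phi c_t|S|\le x|A_t|\le|A_t|(e^x-1).
$$

So $Y$ is a supermartingale. If $\xi>z$, then $Y_t>e^{xb}$ for some $t$. Lemma A.1 gives $\Pr(\xi>z)\le e^{-2\gamma bz}$, and integrating over $z$ proves the claim. $\square$

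### A.3. The Proof of the Main Theorem

*Proof of Proposition 4.1.* Put $\zeta=\xi+1-\phi$. Lemmas A.4 and A.5 give $\mathbb E\zeta\le\Delta-\kappa$.

Let $\sigma$ be the first time at which $Z_t>b+1$, possibly infinite. For $t\le\sigma$ only anchor hits are accepted, each with credit $1$. Hence $\mathrm{FAP}_t=\rho_t$ and $Z_t=\alpha_0C_t$ for these $t$.

Now let $t>\sigma$. Wealth can fall only from a value above $b+1$, and by at most $1$. Hence $Z_t\ge b$, that is, $\theta R_t\le C_t-b$. Also $b\le\alpha_0C_\sigma\le\alpha_0C_t$, so $C_t-b\ge\theta C_t>0$. By the definition of $\xi$,

$$
B_t\ge(1-\xi)\phi(1-\rho_t)C_t-b\ge C_t-b-(\zeta+\rho_t)C_t .
$$

Combining these inequalities,

$$
1-\mathrm{FAP}_t=\frac{B_t}{R_t}\ge\frac{\theta B_t}{C_t-b}\ge\theta-(\zeta+\rho_t)\frac{\theta C_t}{C_t-b}\ge\theta-\zeta-\rho_t.\qquad\square
$$

*Proof of Theorem 5.3.* All claims are trivial if ARCS rejects every input, so assume $k\ge6$ and $\Delta<\alpha$. Since $h(z)=0$ for $z\le b+1$, Proposition 4.1 applies.

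Let $\mathcal E=\{U_{(k)}<1-\lambda\}$. Since $k-1\le(1-\lambda)n/2$, the binomial Chernoff bound gives

$$
\Pr(\mathcal E^c)=\Pr\big(\mathrm{Bin}(n,1-\lambda)\le k-1\big)\le e^{-(1-\lambda)n/8}\le\kappa .
$$

Thus $\zeta'=\zeta+\mathbf 1_{\mathcal E^c}$ has mean at most $\Delta$, and

$$
\mathrm{FAP}_t\le\alpha_0+\zeta'+\rho_t\mathbf 1_{\mathcal E}\qquad\text{for all }t. \tag{5}
$$

Moreover $|S|\sim\mathrm{Beta}(k,N-k)$. Using $k-1\ge5k/6$ and $k>(1-\lambda)n/2$, we obtain

$$
\mathbb E|S|^{-1}=\frac n{k-1}\le\frac3{1-\lambda}. \tag{6}
$$

**Part (a)** On $\mathcal E$, almost surely no malicious input hits $S$, so $\rho_t=0$ for all $t$. Both claims follow from (5).

**Part (b)** The algorithm uses $r_t$ only through $\max(r_t,k)$. Condition on the calibration data, all coins and all these censored ranks. This fixes every $c_t$ and $a_t$. By independence, an anchor hit at time $t$ is then malicious with probability $\Pr(\delta_t=1\mid a_t=1,\mathcal F_0)$. On $\mathcal E$ this is at most $(1-\pi)\epsilon_\lambda/(\pi|S|)$. The same bound holds for the conditional mean of the weighted average $\rho_T$. Now apply (5) and (6).

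**Part (c)** Put $V_s=(1-\delta_s)a_s$. Since $1\le c_s\le1/\gamma$,

$$
\rho_T\le\frac1\gamma\sum_{t\le T}\frac{\delta_ta_t}{1+\sum_{s\ne t}V_s}=\frac1\gamma\sum_{t\le T}\int_0^1\delta_ta_t\prod_{s\le T,\,s\ne t}x^{V_s}\,dx .
$$

On $\mathcal E$ we have $\mathbb E[\delta_ta_t\mid\mathcal F_{t-1}]\le(1-\pi)\epsilon_\lambda$ and $\mathbb E[x^{V_s}\mid\mathcal F_{s-1}]\le1-\pi|S|(1-x)$. Both bounds are $\mathcal F_0$-measurable, so we may condition successively from time $T$ backward. On $\mathcal E$ this gives

$$
\mathbb E_0\rho_T\le\frac{T(1-\pi)\epsilon_\lambda}\gamma\int_0^1\big(1-\pi|S|(1-x)\big)^{T-1}dx\le\frac{(1-\pi)\epsilon_\lambda}{\gamma\pi|S|}.
$$

Apply (5) and (6) again. $\square$

### A.4. Lemma for the Power Guarantee

In this section and the next, $C$ denotes constants depending only on $\alpha$ and $\lambda$. Define the loss of a pattern by

$$
\ell_t(\mathcal P)=y_t\frac{N-k-m(\mathcal P)}N+y_t'\mathbf 1\{U_t\in A(\mathcal P)\setminus S\}.
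$$

This loss is additive over subtrees. By induction on (4), $L_{t,v}$ is the mean loss incurred within $v$ by a pattern sampled from $v$. In particular, $L_{t,\mathrm{root}}$ is the mean of $\ell_t(\mathcal P)$ under the tree. All these losses lie in $[0,1]$, because the first term vanishes when $a_t=0$ and the second vanishes when $a_t=1$.

**Lemma A.6** (A comparator in the tree). *Let $A$ be a union of at most $d\le n\wedge T$ intervals, and let $\bar A=A\cup S$. There is an $\mathcal F_0$-measurable pattern $\mathcal P^*$ with $A(\mathcal P^*)\subseteq\bar A$ such that, on every path,*

$$
\sum_{t\le T}L_{t,\mathrm{root}}\le\sum_{t\le T}\ell_t(\mathcal P^*)+56\sqrt{dT}. \tag{7}
$$

*Moreover, $e_A=\big(|\bar A|-c(\mathcal P^*)|S|\big)_+$ satisfies*

$$
\mathbb Ee_A\le C\Big(\sqrt{d\log(e+d/2^J)/n}+\sqrt{d/T}\Big). \tag{8}
$$

*Proof.* Let $G$ be the set of ranks $r>k$ whose cell lies inside one of the intervals of $A$. It is a union of at most $d$ runs of consecutive ranks. Call a node *mixed* if it meets both $G$ and its complement. Each depth has at most $2d$ mixed nodes.

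Starting at the root, accept a node contained in $G$, split a mixed node that is not a leaf, and reject otherwise. This defines $\mathcal P^*$. At most $M_j=\min(2^j,4d)$ nodes are visited at depth $j$. Summing geometric series on both sides of $j_0=\lfloor\log_2(4d)\rfloor$ gives $\sum_jM_j2^{-j/2}\le14\sqrt d$.

**Step 1: Learning error** At depth $j\le H$ we have $\nu_j\le1/2$, and *reject* has total loss at most $Tn_v/N\le2T/2^j$. The best option does no worse. By Lemma A.3, the total loss of the node exceeds that of any of its options by at most

$$
\frac{2T\nu_j}{2^j}+\frac{\log3}{\nu_j}\le4\sqrt{T/2^j}.
$$

Apply this at every visited node, with the option that $\mathcal P^*$ takes there. Substituting the definition of the *split* loss from the root downward, the total excess is at most $4\sqrt T\sum_jM_j2^{-j/2}$. This proves (7).

**Step 2: Approximation error** Ranks of $G$ are lost only in mixed leaves. These have depth $H$, so together they contain at most $2d\cdot2N/2^H\le8dN/T$ ranks. Since $\omega_j\le\omega_{j_0}\big(1+\sqrt{(j-j_0)_+}\big)$, the discounts satisfy

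$$
\sum_{v\in\mathcal P^*}(n_v-m_v)\le\sum_jM_j\,\omega_j\sqrt{2N/2^j}\le C\omega_{j_0}\sqrt{dN}.
$$

Let $\hat P$ be the empirical law of the calibration values. If $r>k$ and $U_{(r)}$ lies in an interval of $A$, then $r\in G$ unless $U_{(r)}$ is the first calibration value in that interval. Hence $k+\#G\ge n\hat P(\bar A)-d$. Put $x^*=(k+m(\mathcal P^*))/N\le1$. Then

$$
x^*\ge\hat P(\bar A)-\frac{d+1}N-\frac{8d}T-C\omega_{j_0}\sqrt{d/N}.
$$

For $u\ge0$, the event $U\in A\cup[0,u]$ equals $\{U\mathbf 1\{U\notin A\}\le u\}$. Lemma A.2 therefore gives $\mathbb E\big|\hat P(\bar A)-|\bar A|\big|\le2/\sqrt n$.

Finally, $c(\mathcal P^*)|S|=x^*|S|/\gamma$, so

$$
e_A\le(|\bar A|-x^*)_++(1-|S|/\gamma)_+ .
$$

The last term has mean at most $1/\sqrt k$, because $|S|$ has mean $\gamma$ and variance at most $\gamma/N$. Since $\omega_{j_0}^2\le C\log(e+d/2^J)$ and $d\le n\wedge T$, (8) follows. $\square$

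### A.5. The Proof of the Power Guarantee

*Proof of Theorem 5.5.* We have $\mathrm{Reg}_T(A)\le1$ and $\Delta\le C(\sqrt{2^J/n}+1/b)$. After enlarging $C$, we may thus assume $k\ge6$, $\Delta\le\alpha/2$ and $d\le n\wedge T$. Then $\bar\mu\le C$. Take $\mathcal P^*$ from Lemma A.6, write $c^*=c(\mathcal P^*)$, and define

$$
z_t(\mathcal P)=c(\mathcal P)a_t-\theta\mathbf 1\{U_t\in A(\mathcal P)\},\qquad g_t(\mathcal P)=c(\mathcal P)a_t+\mu_tz_t(\mathcal P).
$$

Note that $Z_t-Z_{t-1}=z_t(\mathcal P_t)$ and $|z_t|\le1/\gamma$.

**Step 1: Comparing payoffs** By the definitions of $y_t$ and $y'_t$, the quantity $h_tg_t(\mathcal P)+\frac{1+\bar\mu}\gamma\ell_t(\mathcal P)$ does not depend on $\mathcal P$. Let $\bar g_t$ be the mean of $g_t$ under the tree. Then (7) gives

$$
\sum_th_t\bar g_t\ge\sum_th_tg_t(\mathcal P^*)-C\sqrt{dT}.
$$

If $h_t<1$, then $\mu_t=\bar\mu$, so $g_t(\emptyset)=(1+1/\gamma)a_t\ge c^*a_t$. Averaged over the coins of round $t$, $g_t(\mathcal P_t)$ equals $h_t\bar g_t+(1-h_t)g_t(\emptyset)$. With $w_t=h_t\mu_t$, we conclude that

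$$
\mathbb E_0\sum_t(c^*-c_t)a_t\le\mathbb E_0\sum_t\mu_tz_t(\mathcal P_t)-\mathbb E_0\sum_tw_tz_t(\mathcal P^*)+C\sqrt{dT}. \tag{9}
$$

**Step 2: The defender's wealth** Let $\Psi(z)=\int_z^\infty\mu(u)\,du\ge0$, so that $\Psi(0)\le4b\bar\mu$. Since $\mu$ is $(\bar\mu/b)$-Lipschitz,

$$
\mu_tz_t(\mathcal P_t)\le\Psi(Z_{t-1})-\Psi(Z_t)+\frac{\bar\mu}{2b\gamma^2}.
$$

The first term on the right of (9) is therefore at most $C(b+T/b)$.

**Step 3: The comparator's wealth** In every round, $z_t(\mathcal P^*)\ge-\theta\mathbf 1\{U_t\in A\}$, because anchor hits contribute $c^*-\theta\ge0$. In a benign round, its conditional mean is

$$
c^*|S|-\theta|A(\mathcal P^*)|\ge\alpha_0|\bar A|-e_A\ge\alpha_0|A|-e_A .
$$

Use the first bound for malicious rounds and the second for benign rounds. This gives

$$
\mathbb E[z_t(\mathcal P^*)\mid\mathcal F_{t-1}]\ge\mathbb E[(\alpha_0-\delta_t)\mathbf 1\{U_t\in A\}\mid\mathcal F_{t-1}]-e_A\ge-v_t(A)-\Delta-e_A .
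$$

The weights $w_t\in[0,\bar\mu]$ are predictable and $w_1=0$. The function $h\mu$ is a tent with slope $\bar\mu/b$, so $|w_t-w_{t-1}|\le\bar\mu/(\gamma b)$. For each $y\ge0$, the set $\{t\le T:w_t>y\}$ consists of $\#\{2\le t\le T:w_{t-1}\le y<w_t\}$ runs. On each run, $v_t(A)-\eta$ sums to at most $D_\eta(A)$. Integrating over $y$,

$$
\sum_tw_t\big(v_t(A)-\eta\big)\le D_\eta(A)\sum_{t=2}^T(w_t-w_{t-1})_+\le\frac{CTD_\eta(A)}b .
$$

Thus the left side of (9) is at most $T\Xi$, where

$$
\Xi=C\Big(\sqrt{d/T}+\frac bT+\frac{1+\mathbb E_0D_\eta(A)}b+\eta+\Delta+e_A\Big).
$$

**Step 4: From credit to benign acceptances** Since $c_t-c^*\le1/\gamma$,

$$
\mathbb E_0\sum_t(1-\delta_t)(c^*-c_t)a_t\le T\Xi+\frac1\gamma\,\mathbb E_0\sum_t\delta_ta_t. \tag{10}
$$

The last term has mean at most $T(\epsilon_\lambda+\kappa)/\gamma$. For i.i.d. streams it can be omitted. Indeed, $c_t$ is then independent of $(\delta_t,U_t)$ given $\mathcal F_0$, so the left side of (10) equals the left side of (9) multiplied by $\Pr(\delta_1=0\mid a_1=1,\mathcal F_0)\in[0,1]$.

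Let $Q=|A|\,\mathbb E_0\sum_t(1-\delta_t)\le T$. By (2), $\mathbb E_0\sum_t(1-\delta_t)c^*a_t\ge Q-Te_A$. By (2) and the definition of $\phi$, $\mathbb E_0B_T\ge\phi\,\mathbb E_0C_T^{\mathrm{ben}}$. It follows that $Q-\mathbb E_0B_T$ is at most $T(1-\phi)+Te_A$ plus the right side of (10). The expectation of $Q-\mathbb E_0B_T$ is $T\,\mathrm{Reg}_T(A)$. Lemma A.4 and (8) finish the proof. $\square$

*Proof of Corollary 5.7.* Let $N_b\sim\mathrm{Bin}(T,\pi)$ be the number of benign inputs. Since $B_T\le N_b$,

$$
\mathrm{Power}_T\ge\frac{\mathbb EB_T-\mathbb E|N_b-\pi T|}{\pi T}\ge|A|-\frac{\mathrm{Reg}_T(A)}\pi-\frac1{\sqrt{\pi T}}. \tag{11}
$$

Fix an admissible Borel set $A^*$.

(a) For any $\eta>0$, regularity of Borel measures provides a finite union of intervals $A$ with $\Pr(U_1\in A\triangle A^*)\le\eta$. Then $D_\eta(A)=0$ and $|A|\ge|A^*|-\eta/\pi$. Apply Theorem 5.5 and (11), and let $n,T\to\infty$ and then $\eta\to0$.

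(b) Here $F_c$ is strictly increasing, so we may work on the score axis. Cut $[-R,R]$ into $d=2^J$ equal pieces. Form $A$ by replacing the part of $A^*$ in each piece with one subinterval of the same length, and discarding the part outside $[-R,R]$. For either density, Hölder continuity and Markov's inequality show that the masses of $A$ and $A^*$ differ by $O(R^{1+\beta}d^{-\beta}+R^{-K})$. The quantity $v_t$ equals $1-\alpha$ times the mixture mass minus $\pi$ times the benign mass. Hence $D_\eta(A)=0$ for an $\eta$ of this order. Apply Theorem 5.5 and (11).

In both parts, take the supremum over $A^*$. $\square$

### A.6. The Proof of the Lower Bounds

*Proof of Theorem 5.8.* In parts (a) and (b), scores lie in $[0,1]$. The lower half $[0,1/2]$ contains no malicious scores and has benign probability at least $1/2\ge1-\lambda$, so $\epsilon_\lambda=0$. If $s=n$, we vary the benign law and fix the mixture law (case I). Otherwise we do the reverse (case II). Let $X$ be the fraction of the $T$ inputs that are rejected. For every procedure and every i.i.d. model,

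$$
\mathrm{FAR}_T\ge\Pr(\delta_1=1)-\mathbb EX. \tag{12}
$$

**Part (a)** Put $\eta=\alpha/(2\sqrt s)\le1/16$. For $i=0,1,2$, define model $i$ by letting scores be uniform within each half, with masses proportional to the following values.

| | Lower half | Upper half, benign | Upper half, total |
|---|---|---|---|
| Case I | $1$ | $(1-2\alpha)e^{-i\eta}$ | $1$ |
| Case II | $1$ | $1-2\alpha$ | $e^{i\eta}$ |

The malicious probability exceeds $\alpha$ by $(1-2\alpha)(1-e^{-i\eta})/2$ in case I and by $(1-\alpha)\tanh(i\eta/2)$ in case II. This excess is $0$ for $i=0$, at least $\eta/8$ for $i=1$, and at most $\eta$ for $i=2$. A score in the upper half is benign with posterior probability $(1-2\alpha)e^{-i\eta}\in[1/2,\,1-2\alpha]$. In particular, the expected number of rejected benign inputs is at least $T\,\mathbb EX/2$.

Suppose that the supremum in (a) is $\ell\le10^{-4}\alpha\eta$. In model $0$ the set $[0,1]$ is admissible, so $\mathbb E^{(0)}X\le2\ell$. In model $2$, removing a terminal interval of mixture mass $\eta/\alpha\le1/2$ lowers $v_t$ by at least $\eta$ and leaves an admissible interval. Hence $\mathbb E^{(2)}X\le2(\ell+\eta/\alpha)\le4\eta/\alpha$.

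The densities $p_i$ of the observed data differ only through $s$ Bernoulli variables, which record the half in which a score falls. Their log-odds move by $\pm\eta$ with each step in $i$. The Bernoulli log-partition function has second derivative at most $1/4$, so $p_1\le e^{s\eta^2/8}\sqrt{p_0p_2}\le2\sqrt{p_0p_2}$. By Cauchy–Schwarz,

$$
\mathbb E^{(1)}X\le2\sqrt{\mathbb E^{(0)}X\cdot\mathbb E^{(2)}X}\le0.06\,\eta .
$$

Now (12) in model $1$ gives $\ell\ge\eta/8-0.06\,\eta$, a contradiction. So $\ell>10^{-4}\alpha\eta$, which is the stated bound.

**Part (b)** We use Assouad's method. Put $m=d-1$ and $\eta=\frac18\sqrt{m/s}$. Split the upper half into $2m$ equal cells, grouped in $m$ pairs. A vector $\sigma\in\{\pm1\}^m$ marks one cell of each pair as good and the other as bad. The joint density of label and score is $1$ for benign inputs on the lower half. On the upper half it is as follows, with upper signs for good cells.

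| | Benign | Malicious | $q$ |
|---|---|---|---|
| Case I | $1-q\pm\eta$ | $q\mp\eta$ | $3\alpha+\eta$ |
| Case II | $1-q$ | $q\mp\eta$ | $3\alpha+(1-\alpha)\eta$ |

In both cases $\alpha<q\le1/2$. Let $A_\sigma$ be the lower half together with the good cells. It has at most $d$ intervals, and the choice of $q$ gives $v_t(A_\sigma)=0$. The posterior malicious probability $q_\sigma(w)$ is below $q$ exactly on $A_\sigma$, and $|q_\sigma(w)-q|\ge\eta/4$ on the upper half.

Put $\mu=(1-q)/(q-\alpha)$, so that $(1-x)+\mu(\alpha-x)=(1+\mu)(q-x)$ for all $x$. Let $E_t$ be the event that decision $t$ differs from that of $A_\sigma$. Using $v_t(A_\sigma)=0$ and conditioning on all scores,

$$
\mathrm{Reg}_T(A_\sigma)+\frac\mu T\,\mathbb E\big[R_T(\mathrm{FAP}_T-\alpha)\big]=\frac{1+\mu}T\sum_t\mathbb E\big[|q-q_\sigma(W_t)|\,\mathbf 1_{E_t}\big].
$$

Since $R_T\le T$, the maximum in (b) is at least

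$$
\frac\eta{4T}\sum_t\Pr(E_t,\ W_t>1/2). \tag{13}
$$

Fix $t$ and a pair $j$. Condition on $W_t$ lying in pair $j$, an event of probability $1/(2m)$ for every $\sigma$. Flipping $\sigma_j$ replaces $E_t$ by its complement. We bound the Kullback–Leibler divergence between the two conditional laws of the data by the sum of the coordinatewise $\chi^2$ divergences.

- In case I, each calibration point contributes at most $\frac{2\eta^2}{m(3/4)(3/8)}\le8\eta^2/m$, and the test scores contribute nothing.
- In case II, each of the other test scores contributes at most $3\eta^2/m$, and $W_t$ contributes $4\eta^2/(1-\eta^2)\le5T\eta^2/m$.

In both cases the divergence is at most $8s\eta^2/m=1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. The two conditional error probabilities therefore average at least $3/8$. Averaging over $\sigma$ and summing over $j$, the mean of $\Pr(E_t,\ W_t>1/2)$ is at least $3/16$. So for some $\sigma$, (13) is at least $3\eta/64\ge\frac1{250}\sqrt{d/s}$.

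**Part (c)** Take model $0$ of part (a), in which $\mathbb EX\le2r$. Relabel each benign test input as malicious, independently with probability $\varrho=x/(1+x)$. Neither the benign law nor the law of the observed data changes. The new model has $\pi=(1-\alpha)(1-\varrho)$ and $(1-\pi)\epsilon_\lambda=(1-\alpha)\varrho(1-\lambda)$, so the ratio in (c) equals $x$. By (12),

$$
\mathrm{FAR}_T\ge\alpha+(1-\alpha)\varrho-2r\ge\alpha+x/3-2r.\qquad\square
$$
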